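# WEAK CONVERGENCE OF THE PEACEMAN–RACHFORD ALGORITHM: THE EXACT CONDITION ON ONE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a maximal monotone operator on a real Hilbert space. We prove that the Peaceman–Rachford approximations to a zero of $A+B$ converge weakly, for every starting point and every maximal monotone $A$ for which a zero exists, if and only if $B$ is strictly monotone. This removes a weak closedness assumption of Lions and Mercier, and a counter-example for each remaining $B$ shows that nothing more can be removed. The proof rests on a general result: every orbit of a nonexpansive map with a fixed point is weakly asymptotic to an orbit of an affine isometry, and its weak limit set is invariant. Further examples show that the convergence need not be strong, and that it may fail if $A$ changes from step to step.

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$. We are concerned with the stationary equation

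$$0\in Au+Bu \tag{1}$$

and with the algorithm of Peaceman and Rachford [16], in the multivalued form given by Lions and Mercier [13]. For $\lambda>0$ put $J_A=(I+\lambda A)^{-1}$ and $R_A=2J_A-I$, and likewise for $B$.

ALGORITHM I.

$$v^{n+1}=R_AR_Bv^n,\qquad u^n=J_Bv^n. \tag{2}$$

Averaging $R_AR_B$ with the identity gives the Douglas–Rachford algorithm. For that algorithm Svaiter [18] removed the supplementary assumptions of [13]: $u^n$ converges weakly as soon as (1) has a solution.

Algorithm I does need an assumption, because $R_AR_B$ may be a rotation. The assumption used in [13, (14)] reads as follows when $B$ is allowed to be multivalued.

**(P)** *If $b\in Bu$, and if $y_n\in Bx_n$ are bounded sequences with $(y_n-b,x_n-u)\to0$, then $x_n\rightharpoonup u$.*

Property (P) is verified in [13, Remark 2] for operators which are strictly monotone *and weakly closed*. Later theorems which restrict only one of the two operators assume some form of uniform monotonicity; see [8], [2, Prop. 26.13] and [14].

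We determine how far such results can go: *the exact condition on $B$ is strict monotonicity*. The counter-example which proves necessity is elementary. The difficulty is to show that there are no others in infinite dimension. Strictly monotone operators can violate (P), and we shall see that (P) is the best condition obtainable from the decrease of the distance to a solution.

We therefore use all the mutual distances between the iterates. These force a nonexpansive map with a fixed point to be weakly continuous along each of its orbits, and to act on the weak cluster points as an affine isometry.

In § 1 we prove this result and deduce the convergence of Algorithm I. In § 2 we apply it to the evolution equation. The counter-examples are in § 3, and § 4 sums up.

## 1. The stationary case.

### 1.1. Notation and main result.

We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and the norm, and $\rightharpoonup$ for weak convergence. An *orthogonal* operator is a surjective linear isometry. The operator $B$ is *strictly monotone* if

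$$y\in Bx,\quad y'\in Bx',\quad x\ne x'\quad\Longrightarrow\quad (y-y',x-x')>0 .$$

For fixed $\lambda$, the map $B\mapsto R_B$ is a bijection from the maximal monotone operators onto the nonexpansive maps of $H$ into itself [2, Chap. 23]. One has

$$y\in Bx\iff R_B(x+\lambda y)=x-\lambda y. \tag{3}$$

If $p=x+\lambda y$ and $p'=x'+\lambda y'$ come from two points of the graph of $B$, then

$$|p-p'|^2-|R_Bp-R_Bp'|^2=4\lambda\,(y-y',x-x'). \tag{4}$$

Solvability of (1) means that

$$\text{there are } u,b\in H \text{ with } b\in Bu \text{ and } -b\in Au. \tag{5}$$

We then set $v=u+\lambda b$ and $w=u-\lambda b$, so that $R_Bv=w$ and $R_Aw=v$.

THEOREM 1. *For a maximal monotone operator $B$, the following are equivalent.*

(i) *$B$ is strictly monotone.*

(ii) *For every maximal monotone $A$ satisfying* (5), *every $\lambda>0$ and every $v^0\in H$, the sequence $u^n$ of Algorithm I converges weakly to a solution of* (1).

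(iii) *For some $\lambda>0$, the sequence $u^n$ converges weakly for every $v^0$ whenever $A$ satisfies* (5) *and is the sum of a constant and the normal cone operator of a closed affine hyperplane.*

*Under* (i) *and* (5) *the solution is unique. If in addition $B$ is single valued, then $Bu^n\rightharpoonup Bu$ and $v^n\rightharpoonup v$.*

The implication (ii) ⇒ (iii) is trivial. We prove (i) ⇒ (ii) in § 1.3 and (iii) ⇒ (i) in § 3.1.

### 1.2. Weak limits of nonexpansive orbits.

We treat discrete and continuous time together. Let $\mathbb T$ be $\mathbb Z$ or $\mathbb R$; all times in this subsection belong to $\mathbb T$. Let $K\subset H$ be closed and convex. Let $(S(t))_{t\ge0}$ be a semigroup of nonexpansive maps of $K$ into itself, with $S(0)=I$ and with continuous orbits. For $\mathbb T=\mathbb Z$ this just means $S(n)=T^n$ for a nonexpansive map $T$.

THEOREM 2. *Suppose that the maps $S(t)$ have a common fixed point $p$, and let $x(t)=S(t)x_0$ with $x_0\in K$. Let $\Omega$ be the set of weak limits of sequences $x(t_i)$ with $t_i\to\infty$, and let $Y$ be the closed linear span of $\Omega-p$. There are a strongly continuous group $(U(t))_{t\in\mathbb T}$ of orthogonal operators of $Y$ and a vector $z\in Y$ such that:*

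(a) *for $h\ge0$, one has $S(h)\Omega=\Omega$, and $S(h)a=p+U(h)(a-p)$ for all $a\in\Omega$;*

(b) *if $t_i\to\infty$ and $x(t_i)\rightharpoonup a$, then $x(t_i+h)\rightharpoonup S(h)a$ for all $h\ge0$;*

(c) *$x(t)-p-U(t)z\rightharpoonup0$ as $t\to\infty$.*

We may take $p=0$. Then $|x(t)|$ decreases to a limit $r$, and $\varepsilon(t)=\frac12(|x(t)|^2-r^2)$ decreases to $0$. Expanding $|x(t+h)-x(t'+h)|^2\le|x(t)-x(t')|^2$ gives

$$(x(t),x(t'))\le(x(t+h),x(t'+h))+\varepsilon(t)+\varepsilon(t'),\qquad t,t',h\ge0. \tag{6}$$

DEFINITION. A function $y:\mathbb T\to H$ is a *limit orbit* if, for some sequence $t_i\to\infty$, one has $x(t_i+s)\rightharpoonup y(s)$ for every $s\in\mathbb T$.

Every sequence $t_i\to\infty$ has a subsequence which defines a limit orbit. For $\mathbb T=\mathbb Z$ this is a diagonal extraction. For $\mathbb T=\mathbb R$ one extracts for rational $s$ and uses the uniform continuity of $x$, which follows from $|x(t+h)-x(t)|\le|x(h)-x(0)|$.

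Thus every point of $\Omega$ is the value at $0$ of a limit orbit. Limit orbits take their values in $\Omega\subset K$, and their translates are limit orbits. Taking $t'=t_i+s$ in (6) and passing to the limit, we obtain

$$(x(t),y(s))\le(x(t+h),y(s+h))+\varepsilon(t),\qquad t,h\ge0,\quad s\in\mathbb T. \tag{7}$$

It will matter that $s$ may be negative here.

LEMMA 1. *There are a real Hilbert space $G$, a total family $(g(s))_{s\in\mathbb T}$ of vectors of norm $r$ in $G$, and a group of orthogonal operators $W(t)$ with $W(t)g(s)=g(s+t)$, having the following property. Each limit orbit can be written $y(s)=Qg(s)$, where $Q:G\to H$ is linear and $\|Q\|\le1$.*

*Proof.* For each $d$, the quantity $|x(t+d)-x(t)|$ is nonincreasing in $t$. Hence $\gamma(d)=\lim_{t\to\infty}(x(t+d),x(t))$ exists.

The kernel $\gamma(s-s')$ is symmetric and positive semidefinite, being a limit of Gram kernels. It is therefore the Gram kernel of a total family $g(s)$ in some Hilbert space $G$. The translation $g(s)\mapsto g(s+t)$ preserves scalar products and maps this family onto itself, so it extends to an orthogonal operator $W(t)$.

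If $y$ is defined by the sequence $t_i$, then for every finite linear combination

$$\Big|\sum_jc_jy(s_j)\Big|^2\le\lim_i\Big|\sum_jc_jx(t_i+s_j)\Big|^2=\Big|\sum_jc_jg(s_j)\Big|^2 .$$

This inequality defines $Q$ and bounds its norm. □

The next lemma is the main step. It says that (7) is asymptotically an equality.

LEMMA 2. *Let $y$ be a limit orbit. For every $d\in\mathbb T$ the limit*

$$\varphi(d)=\lim_{t\to\infty}(x(t),y(t-d))$$

*exists, and for every fixed $s\in\mathbb T$,*

$$(x(t),y(s))-\varphi(t-s)\to0\qquad\text{as }t\to\infty. \tag{8}$$

*Proof.* By (7), the bounded function $f(t)=(x(t),y(t-d))$ satisfies $f(t)\le f(t+h)+\varepsilon(t)$ for all $h\ge0$. Hence $\limsup f\le\liminf f$, and $\varphi(d)$ exists.

With $Q$ as in Lemma 1, set $\xi(t)=W(-t)Q^*x(t)$. This is a bounded family in $G$, and

$$(\xi(t),g(-d))=(x(t),Qg(t-d))=(x(t),y(t-d)). \tag{9}$$

Since the family $g$ is total, $\xi(t)$ has a weak limit $\xi$ as $t\to\infty$, and

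$$\varphi(d)=(\xi,g(-d)).$$

Letting $h\to\infty$ in (7) gives $(x(t),y(s))\le\varphi(t-s)+\varepsilon(t)$. So if (8) fails, there are $\delta>0$ and $t_i\to\infty$ with

$$(x(t_i),y(s))\le\varphi(t_i-s)-\delta=(\xi,g(s-t_i))-\delta .$$

After extraction we may assume that $g(s-t_i)\rightharpoonup\zeta$ in $G$.

Fix $t\ge 0$. For $t_i\ge t$, use (9) and then (7) with $h=t_i-t$:

$$\begin{aligned}(\xi(t),g(s-t_i))&=(x(t),y(t+s-t_i))\\&\le(x(t_i),y(s))+\varepsilon(t)\\&\le(\xi,g(s-t_i))-\delta+\varepsilon(t).\end{aligned}$$

Letting $i\to\infty$ gives $(\xi(t),\zeta)\le(\xi,\zeta)-\delta+\varepsilon(t)$. Letting $t\to\infty$ now gives $0\le-\delta$, a contradiction. □

*Proof of Theorem 2.* Let $y$ and $\tilde y$ be limit orbits, the second defined by a sequence $t_i$, and let $\varphi$ be associated with $y$. By (8), for every $h\in\mathbb T$,

$$(x(t_i+h),y(h))-\varphi(t_i)\to0 .$$

The second term does not depend on $h$. Therefore

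$$(\tilde y(h),y(h))=(\tilde y(0),y(0)),\qquad h\in\mathbb T. \tag{10}$$

In particular the norm is constant on each limit orbit.

Now let $y$ be defined by $t_i$, let $a=y(0)$, and let $h\ge0$. We pass to the limit in

$$|x(t_i+h)-S(h)a|^2\le|x(t_i)-a|^2$$

and find

$$r^2-2(y(h),S(h)a)+|S(h)a|^2\le r^2-|a|^2 .$$

Since $|a|=|y(h)|$, this says that $|y(h)-S(h)a|^2\le0$. Hence

$$y(h)=S(h)y(0),\qquad h\ge0. \tag{11}$$

If $x(t_i)\rightharpoonup a$, every subsequence of $(t_i)$ has a further subsequence defining a limit orbit with $y(0)=a$. Thus (11) proves (b).

Applying (11) to a translate of $y$ gives $S(h)y(-h)=y(0)$, so $S(h)\Omega=\Omega$. By (10) and (11), $S(h)$ preserves scalar products on $\Omega$. Its restriction to $\Omega$ therefore extends uniquely to an orthogonal operator $U(h)$ of $Y$. The semigroup law and the continuity in $h$ pass from $\Omega$ to $Y$, and we obtain a group by setting $U(-h)=U(h)^{-1}$. This proves (a). It also shows that every limit orbit satisfies $y(s)=U(s)y(0)$ for all $s\in\mathbb T$.

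Finally, let $P_Y$ be the orthogonal projection onto $Y$. For $a\in\Omega$, the function $y(s)=U(s)a$ is a limit orbit, and

$$(U(-t)P_Yx(t),a)=(x(t),y(t))$$

converges by Lemma 2. Since $\Omega$ is total in $Y$, the bounded family $U(-t)P_Yx(t)$ has a weak limit $z\in Y$. The function $\varphi$ associated with $y$ is then

$$\varphi(d)=\lim_{t\to\infty}(U(-t)P_Yx(t),U(-d)a)=(U(d)z,a).$$

So (8), with $s=0$, gives $(x(t)-U(t)z,a)\to0$ for $a\in\Omega$, and hence for $a\in Y$. The same holds for $a\perp Y$, because $x(t)$ is bounded and all its weak cluster points lie in $Y$. This proves (c). □

*Remark 1.* Let $T:K\to K$ be nonexpansive, with a fixed point $p$ such that $|Tx-p|<|x-p|$ whenever $Tx\ne x$. By (a), all weak cluster points of an orbit are fixed points. So every orbit converges weakly, with no compactness assumption. We have used Opial's lemma [15]: a trajectory converges weakly if its weak cluster points lie in a nonempty set $Z$ and its distance to each point of $Z$ converges.

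*Remark 2.* By (c), weak ergodic theorems for orthogonal operators carry over to nonexpansive maps with a fixed point. Von Neumann's theorem gives the weak convergence of the means of $T^nx$, which is due to Baillon [1]. Likewise $N^{-1}\sum_{n\le N}T^{n^2}x$ converges weakly, by the spectral theorem and Weyl's equidistribution theorem.

Let us comment on the literature. For linear contractions, (c) follows from Foguel's theorem [11]. For *strong* cluster points, (a) is due to Edelstein [10] and to Dafermos and Slemrod [9]; it determines the asymptotic behavior when the orbit is precompact. Bruck [6] studied the weak limit set and proved its invariance under supplementary conditions. We know of no earlier proof of (a), (b) or (c) for a general nonexpansive map.

Inequalities such as (6) are standard in nonlinear ergodic theory [4], [6]. The exchange of limits in Lemma 2 is the Hilbert space case of Grothendieck's double limit property [12]. What makes it applicable here is the factorization (9).

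### 1.3. Convergence of Algorithm I.

Set $w^n=R_Bv^n$ and

$$u^n=\frac{v^n+w^n}2,\quad b^n=\frac{v^n-w^n}{2\lambda},\qquad \tilde u^n=\frac{w^n+v^{n+1}}2,\quad a^n=\frac{w^n-v^{n+1}}{2\lambda}.$$

By (3), $b^n\in Bu^n$ and $a^n\in A\tilde u^n$. Under (5) all these sequences are bounded. We first describe them for arbitrary $A$ and $B$.

THEOREM 3. *Assume* (5).

(a) *Every weak cluster point of the pairs $(u^n,b^n)$ belongs to the graph of $B$. If each of the pairs $(x,y)$ and $(x',y')$ is such a cluster point or is equal to $(u,b)$, then*

$$(y-y',x-x')=0 .$$

*The same holds for $(\tilde u^n,a^n)$, the operator $A$ and the pair $(u,-b)$.*

(b) *There are a closed subspace $Y\subset H$, an orthogonal operator $U$ of $Y$, a linear isometry $L:Y\to H$ and a vector $z\in Y$ such that*

$$v^n-v-U^nz\rightharpoonup0,\qquad u^n-u-\tfrac12(I+L)U^nz\rightharpoonup0. \tag{12}$$

*Proof.* On $H\times H$ consider the nonexpansive map

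$$\mathbf T(p,q)=(R_Aq,R_Bp).$$

It fixes $(v,w)$, and the orbit of $(v^0,w)$ is

$$\mathbf T^{2n}(v^0,w)=(v^n,w),\qquad \mathbf T^{2n+1}(v^0,w)=(v,w^n).$$

Suppose that $(u^{n_i},b^{n_i})\rightharpoonup(x,y)$. Then $v^{n_i}\rightharpoonup x+\lambda y$ and $w^{n_i}\rightharpoonup x-\lambda y$. Theorem 2(b) gives $R_B(x+\lambda y)=x-\lambda y$, that is, $y\in Bx$.

By Theorem 2(a), $\mathbf T$ preserves distances on the set formed by $(v,w)$ and the weak cluster points of the orbit. Hence $R_B$ preserves distances on the set formed by $v$ and the weak cluster points of $v^n$. With (4), this proves the assertion for $B$. The argument for $A$ is the same, starting from the odd iterates.

Let $Y$ and $Y'$ be the closed spans of the weak cluster points of $v^n-v$ and of $w^n-w$. The subspace given by Theorem 2 is $Y\times Y'$. The corresponding orthogonal operator $\mathbf U$ exchanges $Y\times\{0\}$ and $\{0\}\times Y'$, since it exchanges their generating sets. Thus $\mathbf U(p,q)=(L'q,Lp)$, where $L:Y\to Y'$ and $L':Y'\to Y$ are surjective linear isometries.

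Let $(z,z')$ be the vector given by Theorem 2(c), and put $U=L'L$. The first component at even times gives $v^n-v-U^nz\rightharpoonup0$. The second component at odd times gives $w^n-w-LU^nz\rightharpoonup0$. Their half sum completes (12). □

*Remark 3.* Every choice of $Y,U,L,z$ occurs in (12). Indeed, take $R_B=LP_Y$, $R_A=UL^*$, $u=b=0$ and $v^0=z$. So, in the weak topology, nonlinear operators produce no asymptotic behavior beyond that of linear ones.

*Proof of* (i) ⇒ (ii) *in Theorem 1.* Let $(x,y)$ be a weak cluster point of the bounded sequence $(u^n,b^n)$. By Theorem 3(a), $y\in Bx$ and $(y-b,x-u)=0$. Strict monotonicity gives $x=u$, and so $u^n\rightharpoonup u$.

This applies to any solution $u$, so the solution is unique. If $B$ is single valued, then also $y=b$. Hence $b^n\rightharpoonup b$ and $v^n=u^n+\lambda b^n\rightharpoonup v$. □

*Remark 4.* The proof uses strict monotonicity only between $(u,b)$ and the other points of the graph. If $A$ is strictly monotone instead of $B$, it gives $\tilde u^n\rightharpoonup u$.

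Lions and Mercier also discuss convex combinations of their two algorithms. We can allow any nonsummable sequence of weights.

COROLLARY 1. *Assume* (5), *and let $B$ be strictly monotone. Let $\theta_n\in[0,1]$ with $\sum\theta_n=\infty$, and let*

$$v^{n+1}=(1-\theta_n)v^n+\theta_nR_AR_Bv^n .$$

*Then $J_Bv^n\rightharpoonup u$.*

*Proof.* If $\sum\theta_n(1-\theta_n)=\infty$, then $J_Bv^n$ converges weakly to a solution for any maximal monotone $A$ and $B$ satisfying (5); this is [2, Thm. 26.11].

Otherwise, let $\bar\theta_n\in\{0,1\}$ be an integer nearest to $\theta_n$. Then $\sum|\theta_n-\bar\theta_n|<\infty$, and so $\sum\bar\theta_n=\infty$. Put $F=R_AR_B$. Since $|v^n-v|$ is nonincreasing, the numbers

$$\eta_n=|v^{n+1}-F^{\bar\theta_n}v^n|\le2|v^0-v|\,|\theta_n-\bar\theta_n|$$

are summable. For $n>m$ and $k=\bar\theta_m+\dots+\bar\theta_{n-1}$, nonexpansiveness gives

$$|J_Bv^n-J_BF^kv^m|\le\sum_{j\ge m}\eta_j .$$

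As $n\to\infty$ we have $k\to\infty$, and $J_BF^kv^m\rightharpoonup u$ by Theorem 1. So every weak cluster point of $J_Bv^n$ lies within $\sum_{j\ge m}\eta_j$ of $u$. Let $m\to\infty$. □

For general operators, the condition $\sum\theta_n(1-\theta_n)=\infty$ cannot be dropped; see [17].

## 2. The evolution equation.

Let $C$ be maximal monotone, for instance $C=A+B$ when this sum is maximal. Consider

$$\frac{du}{dt}+Cu\ni0,\qquad u(0)=u^0\in\overline{D(C)}. \tag{13}$$

We use three facts from [3, Chap. III]. The weak solutions of (13) form a continuous nonexpansive semigroup on the convex set $\overline{D(C)}$. They are Lipschitz in $t$ when $u^0\in D(C)$. A Lipschitz weak solution satisfies the inclusion almost everywhere.

THEOREM 4. *Suppose that $0\in C\bar u$.*

(a) *For each solution of* (13) *there are a closed subspace $Y$, a strongly continuous orthogonal group $U(t)$ on $Y$ and a vector $z\in Y$ such that $u(t)-\bar u-U(t)z\rightharpoonup0$.*

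(b) *Suppose in addition that*

$$y\in Cx,\quad(y,x-\bar u)=0\quad\Longrightarrow\quad0\in Cx, \tag{14}$$

*which holds in particular if $C$ is strictly monotone. Then every solution of* (13) *converges weakly to a zero of $C$.*

*Proof.* Part (a) is Theorem 2(c) with $\mathbb T=\mathbb R$.

For (b), first let $u^0\in D(C)$, and let $a$ be a weak cluster point of $u(t)$. By Theorem 2(b), the solution $y(t)=S(t)a$ is a pointwise weak limit of translates of $u$. It is therefore Lipschitz, and $-y'(t)\in Cy(t)$ almost everywhere.

By Theorem 2(a), $|y(t)-\bar u|$ is constant, so $(y'(t),y(t)-\bar u)=0$ almost everywhere. By (14), $y(t)$ belongs to the closed set $Z=C^{-1}(0)$ for almost every $t$. Hence $a\in Z$.

A general solution is a limit, uniformly on $[0,\infty)$, of solutions starting in $D(C)$. Its weak cluster points therefore also lie in $Z$. Opial's lemma completes the proof. □

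*Comments.* Condition (14) is Bruck's firm positivity. He proved weak convergence under a stronger sequential condition, demipositivity, and verified it for firmly positive operators which are odd or weakly closed [5]. Theorem 4 shows that neither supplementary assumption is needed. The operator $B_0$ of § 3.2 satisfies (14) and is not demipositive.

## 3. Counter-examples.

### 3.1. Strict monotonicity is necessary.

We prove (iii) ⇒ (i) in Theorem 1. Suppose that $B$ is not strictly monotone. Then its graph contains two points

$$(u+d,\;b+g)\quad\text{and}\quad(u-d,\;b-g),\qquad\text{with }d\ne0,\quad(d,g)=0 .$$

For $y\in Bx$, averaging the two inequalities $(y-b\mp g,\,x-u\mp d)\ge0$ gives $(y-b,x-u)\ge0$. By maximality, $b\in Bu$.

Let $\Pi=u+d^\perp$, and let $A=N_\Pi-b$, where $N_\Pi$ is the normal cone operator of $\Pi$. Then (5) holds. For every $\lambda>0$ and $q\in H$,

$$R_A(w+q)=v+\sigma q,$$

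where $\sigma$ is the reflection with $\sigma d=-d$ and $\sigma=I$ on $d^\perp$. By (3),

$$R_B\big(v\pm(d+\lambda g)\big)=w\pm(d-\lambda g).$$

Moreover $\sigma(d-\lambda g)=-(d+\lambda g)$. Starting from $v^0=v+d+\lambda g$, we therefore obtain

$$v^n=v+(-1)^n(d+\lambda g),\qquad u^n=u+(-1)^nd .$$

The same operator $A$ thus defeats the algorithm for every $\lambda$. This completes the proof of Theorem 1. □

### 3.2. The role of property (P).

We first show that Theorem 1 covers operators to which [13] does not apply. Let $E$ have an orthonormal basis $(e_n)_{n\ge0}$, put $\tau_n=1-2^{-n}$, and define

$$\rho(x)=\sup_{n\ge1}\tau_n|(x,e_n)|,\qquad B_0x=x-2\rho(x)e_0 .$$

PROPOSITION 1. *The operator $B_0$ is Lipschitz, maximal monotone and strictly monotone. It does not satisfy* (P).

*Proof.* The function $\rho$ is a seminorm bounded by the norm, so $B_0$ is Lipschitz. Write $x-x'=\alpha e_0+d$ with $d\perp e_0$. Then

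$$(B_0x-B_0x',x-x')\ge\alpha^2+|d|^2-2|\alpha|\rho(d)=(|\alpha|-\rho(d))^2+|d|^2-\rho(d)^2 .$$

The supremum defining $\rho(d)$ is attained, so $\rho(d)<|d|$ when $d\ne0$. The right side is therefore positive unless $x=x'$. An everywhere defined continuous monotone operator is maximal.

Finally $B_00=0$. The vectors $x_n=e_0+e_n$ satisfy $(B_0x_n,x_n)=2-2\tau_n\to0$, although $x_n\rightharpoonup e_0\neq 0$. □

The argument of [13] uses only the inequality

$$|v^{n+1}-v|^2\le|v^n-v|^2-4\lambda(b^n-b,u^n-u). \tag{15}$$

This remains true for the iteration

$$v^{n+1}=R_{A_n}R_Bv^n,\qquad u^n=J_Bv^n, \tag{16}$$

provided that $b\in Bu$ and that the maximal monotone operators $A_n$ all satisfy $-b\in A_nu$. For this iteration (P) cannot be improved.

PROPOSITION 2. *Fix $\lambda>0$. A maximal monotone operator $B$ satisfies* (P) *if and only if* (16) *gives $u^n\rightharpoonup u$ for every point $(u,b)$ of its graph, every such sequence $A_n$ and every $v^0$.*

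*Proof.* By (15), the iterates are bounded and $(b^n-b,u^n-u)\to0$. So (P) is sufficient.

Suppose that (P) fails at $(u,b)$. After a translation we may take $u=b=0$, so that $R=R_B$ fixes $0$. There are bounded sequences $y_n\in Bx_n$ with $(x_n,y_n)\to0$ and $x_n\rightharpoonup\bar x\ne0$.

Put $p_n=x_n+\lambda y_n$ and $\delta_n=|p_n|-|Rp_n|\ge0$. We have $|p_n|\ge|x_n|$, and $|p_n|^2-|Rp_n|^2\to0$ by (4). After extraction we may therefore assume that

$$|p_n|\to r>0,\qquad|p_n|\ge r/2,\qquad\sum_{n\ge0}\delta_n\le r/4 .$$

For $0\le t\le1$, nonexpansiveness gives

$$|R(tp_n)|\ge|Rp_n|-(1-t)|p_n|=t|p_n|-\delta_n \tag{17}$$

and

$$\begin{aligned}|R(tp_n)-tRp_n|^2&=(1-t)|R(tp_n)|^2+t|R(tp_n)-Rp_n|^2-t(1-t)|Rp_n|^2\\&\le t(1-t)\big(|p_n|^2-|Rp_n|^2\big).\end{aligned} \tag{18}$$

Define recursively

$$r_0=r/2,\qquad v^n=\frac{r_n}{|p_n|}\,p_n,\qquad r_{n+1}=|Rv^n| .$$

By (17), $r_n-\delta_n\le r_{n+1}\le r_n$. Hence $r_n$ decreases to some $r_\infty\ge r/4$.

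The vectors $Rv^n$ and $v^{n+1}$ have the same norm, so an orthogonal operator sends the first to the second. This operator is $R_{A_n}$ for a maximal monotone $A_n$ with $0\in A_n0$, and thus (16) holds. By (18),

$$u^n=\tfrac12(v^n+Rv^n)=\frac{r_n}{|p_n|}\,x_n+o(1)\rightharpoonup\frac{r_\infty}{r}\,\bar x\ne0. \qquad\square$$

*Remark 5.* If the sequence $A_n$ is periodic, strict monotonicity of $B$ is still sufficient in (16). Indeed, along each residue class, $v^n$ is an orbit of $MR_B$ for a nonexpansive map $M$ with $Mw=v$. Such an $M$ is of the form $R_A$ with $-b\in Au$, so Theorem 1 applies.

Periodicity cannot be omitted, even if $A_n$ takes only two values.

PROPOSITION 3. *There are a strictly monotone maximal monotone operator $B$ with $0\in B0$, and two maximal monotone operators $A'$, $A''$ with linear graphs, having the following property. For $\lambda=1$ and a suitable choice of $v^0$ and of $A_n\in\{A',A''\}$, the sequence $u^n$ of* (16) *has no weak limit.*

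*Proof.* Let $H=E\oplus E'$, where $E'$ has an orthonormal basis $(f_n)_{n\ge1}$. Let $B$ have domain $E$, with $Bx=B_0x+E'$. It is maximal monotone and strictly monotone. Solving $x+B_0x=p$ gives $x=\frac12(p+\rho(p)e_0)$. Hence

$$R_B(p+p')=\rho(p)e_0-p',\qquad p\in E,\quad p'\in E'.$$

Define linear maps $R_{A'}$ and $R_{A''}$ of norm one by

$$R_{A'}e_0=f_1,\qquad R_{A'}f_k=-f_{k+1},\qquad R_{A''}f_k=-e_k\qquad(k\ge1),$$

all other basis vectors being sent to $0$. For $c>0$ and $k\ge1$,

$$R_{A'}R_B(ce_k)=c\tau_kf_1,\qquad R_{A'}R_B(cf_k)=cf_{k+1},\qquad R_{A''}R_B(cf_k)=ce_k .$$

So $k+1$ steps with $A'$, followed by one step with $A''$, lead from $ce_k$ to $c\tau_ke_{k+1}$.

Start from $v^0=e_1$ and do this for $k=1,2,\dots$. The orbit visits the points $c_ke_k$, where $c_k=\tau_1\cdots\tau_{k-1}$ decreases to some $c_\infty>0$. At these visits

$$u^n=\tfrac12c_k(e_k+\tau_ke_0)\rightharpoonup\tfrac12c_\infty e_0 .$$

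At all other steps $v^n\in E'$, and $u^n=0$. □

### 3.3. The convergence need not be strong.

The Douglas–Rachford algorithm may converge only weakly [7], but it converges strongly when both operators are odd [13, Theorem 1]. For Algorithm I even linearity does not help. Recall that $B$ is *coercive* if $B-\alpha I$ is monotone for some $\alpha>0$.

PROPOSITION 4. *Let $B$ be bounded, linear and monotone, and fix $\lambda>0$. The sequence $u^n$ of Algorithm I converges strongly for every maximal monotone $A$ satisfying* (5) *and every $v^0$ if and only if $B$ is coercive. If $B$ is strictly monotone but not coercive, strong convergence fails for some $A$ with a linear graph.*

*Proof.* Sufficiency is known [13, Remark 2] and follows from (15). By Theorem 1, it remains to treat a strictly monotone $B$ which is not coercive.

Put $D=I-R_B^*R_B\ge0$. For $p=(I+\lambda B)x$, formula (4) gives $(Dp,p)=4\lambda(Bx,x)$. Hence $0$ belongs to the spectrum of $D$ but is not an eigenvalue, and so it is not isolated in the spectrum. We can therefore choose disjoint intervals $I_n\subset(0,2^{-n-1}]$, $n\ge0$, with nonzero spectral subspaces, and a unit vector $p_n$ in each of these subspaces.

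The $p_n$ are orthonormal. The vectors $R_Bp_n$ are mutually orthogonal, because $(R_Bp_n,R_Bp_m)=((I-D)p_n,p_m)$. Their norms $\kappa_n$ satisfy $1-2^{-n-1}\le\kappa_n^2\le1$, so $\kappa=\prod\kappa_n>0$.

Let $R_A$ be the linear map which sends $R_Bp_n/\kappa_n$ to $p_{n+1}$ for each $n$, and which vanishes on the orthogonal complement of the vectors $R_Bp_n$. It has norm one, and (5) holds with $u=b=0$. From $v^0=p_0$ we get $v^n=\kappa_0\cdots\kappa_{n-1}p_n$. Thus $u^n\rightharpoonup0$, while

$$|u^n|\ge\frac{\kappa}{1+\lambda\|B\|}. \qquad\square$$

The orbit $v^n$ in this proof also shows that weak convergence cannot be replaced by strong convergence in Theorem 2(c).

## 4. Conclusion.

For solvable problems, the conditions on $B$ alone which guarantee convergence are as follows.

| Required behavior of $u^n$ | Necessary and sufficient condition on $B$ |
|---|---|
| Weak convergence for every fixed $A$ | Strict monotonicity |
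| Weak convergence to $u$ for all $b\in Bu$ and all sequences $A_n$ with $-b\in A_nu$ | Property (P) |
| Strong convergence for every fixed $A$, with $B$ bounded and linear | Coercivity |

When $B$ is not strictly monotone, Theorem 3 shows that any weak oscillation is governed by an orthogonal operator, as in the plane rotation of [13, Remark 6]. We have not characterized the nonlinear operators $B$ which give strong convergence for every $A$.

## REFERENCES

[1] J.-B. BAILLON, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris, Série A, 280 (1975), pp. 1511–1514.

[2] H. H. BAUSCHKE AND P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] H. BREZIS, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

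[4] H. BREZIS AND F. E. BROWDER, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc., 82 (1976), pp. 959–961.

[5] R. E. BRUCK, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal., 18 (1975), pp. 15–26.

[6] R. E. BRUCK, *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math., 29 (1978), pp. 1–16.

[7] M. N. BÙI AND P. L. COMBETTES, *The Douglas–Rachford algorithm converges only weakly*, SIAM J. Control Optim., 58 (2020), pp. 1118–1120.

[8] P. L. COMBETTES, *Iterative construction of the resolvent of a sum of maximal monotone operators*, J. Convex Anal., 16 (2009), pp. 727–748.

[9] C. M. DAFERMOS AND M. SLEMROD, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal., 13 (1973), pp. 97–106.

[10] M. EDELSTEIN, *On non-expansive mappings of Banach spaces*, Proc. Cambridge Philos. Soc., 60 (1964), pp. 439–447.

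[11] S. R. FOGUEL, *Powers of a contraction in Hilbert space*, Pacific J. Math., 13 (1963), pp. 551–562.

[12] A. GROTHENDIECK, *Critères de compacité dans les espaces fonctionnels généraux*, Amer. J. Math., 74 (1952), pp. 168–186.

[13] P. L. LIONS AND B. MERCIER, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[14] L. LIU, W. M. MOURSI AND J. VANDERWERFF, *Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting*, SIAM J. Optim., 33 (2023), pp. 2570–2597.

[15] Z. OPIAL, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.

[16] D. W. PEACEMAN AND H. H. RACHFORD, *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28–41.

[17] M. SANTAMARIA, *Sharp convergence of extended Douglas–Rachford splitting with variable relaxation*, arXiv:2611.29137, 2026.

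[18] B. F. SVAITER, *On weak convergence of the Douglas–Rachford method*, SIAM J. Control Optim., 49 (2011), pp. 280–287.
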